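# Sliced pseudo-inverse regression: optimal dimension reduction when every matrix has its own scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse regression for matrix-valued predictors assumes that all observations share one row scatter matrix and one column scatter matrix. We remove this assumption. Each observation may have its own scale, its own well-conditioned scatter matrices and its own link, with an arbitrary joint distribution. The predictor is then not elliptical, and each $p\times q$ observation brings more nuisance parameters than it has entries. For vector predictors we show that the reduction subspace is not identifiable. For matrix predictors, once $p$ and $q$ exceed a constant, it can be estimated at the rate $\{(p+q)/n\}^{1/2}$, which is minimax optimal even for standard normal predictors. The method rests on an exact symmetry of the Moore–Penrose inverse of the predictor and estimates no scatter matrix. The predictor needs no finite moments, and a common link needs neither smoothness nor a coverage condition. Under first-order coverage conditions, a spectral algorithm attains the same rate in polynomial time when $p$ and $q$ are comparable. We also treat dimension selection, contamination and tensor predictors.

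## 1. Introduction

Images and multichannel recordings are naturally stored as matrices, and they often have more entries than there are subjects in a study. Sufficient dimension reduction for a response $Y$ and a predictor $X\in\mathbb R^{p\times q}$ looks for semi-orthogonal matrices $B_1\in\mathbb R^{p\times d_1}$ and $B_2\in\mathbb R^{q\times d_2}$ such that $X$ acts on $Y$ only through

$$T=B_1^\top XB_2. \tag{1}$$

With $d_1,d_2$ minimal, $\operatorname{Span}(B_2\otimes B_1)$ is the central tensor subspace. Li, Kim & Altman (2010) and Ding & Cook (2015) estimate it by matrix versions of sliced inverse regression (Li, 1991).

Guo, Li, Wang & Zhou (2026) extended this approach to heavy-tailed matrix elliptical predictors. They recover the two scatter matrices by calibrating Kendall's tau matrices, and use them to transform directions obtained from $H$ slice means. With finite second moments, their bound for the row subspace is $O_p(p^{3/2}q^{1/2}H^{-1}+pH^{1/2}n^{-1/2})$. For square matrices this is at best $(p^4/n)^{1/3}$. They leave open the relaxation of ellipticity and the case where the mode dimensions are comparable to $n$.

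All these methods rely on the linearity condition, which forces ellipticity when imposed in every direction (Eaton, 1986). Ellipticity is lost as soon as two populations with different scatter are pooled. Yet images come from different scanners, and each subject in a recording study has an individual covariance between channels. Such differences may also be related to the response.

Existing remedies do not cover this situation. Hall & Li (1993) prove approximate linearity for most directions, which does not remove the bias at a given one. Methods for mixtures work with finitely many components (Li, Cook & Nachtsheim, 2004; Chiancone, Girard & Chanussot, 2017; Guan, Xie & Zhu, 2017). Semiparametric methods avoid linearity, but use smoothing and require the marginal regression of $Y$ on $X$ to have the reduced form (Xia, 2007; Ma & Zhu, 2012). Average derivative and Stein-type methods need the score of the predictor distribution, known or estimated (Härdle & Stoker, 1989; Na, Yang, Wang & Kolar, 2019; Tian, 2026). An unknown scatter for every observation creates an incidental parameter problem in the sense of Neyman & Scott (1948).

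We propose sliced pseudo-inverse regression (SPIR), which averages pseudo-inverses of the individual matrices. Inverting each unit's design is familiar from random coefficient panels (Chamberlain, 1992), where the model is linear and every period has a response. Here each matrix has one response and the link is unknown.

The paper makes four contributions. First, we prove a symmetry of the pseudo-inverse that replaces the linearity condition and survives arbitrary mixing over the scatter. Second, our main theorem shows that observation-specific scatter does not change the minimax rate $\{(p+q)/n\}^{1/2}$. It covers Cauchy predictors and every fixed measurable link, and the estimator selects its own dimension. Third, we attain this rate in polynomial time for comparable $p$ and $q$, although no exactly unbiased transformation exists for the longer mode. Fourth, we show that the matrix structure is essential, since the same model with $q=1$ is not identifiable. To our knowledge, no consistent estimator was previously available in this model.

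### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^+$ for the Moore–Penrose inverse, $\sigma_k(A)$ for the $k$th singular value, and $P_A$ for the orthogonal projection onto $\operatorname{Span}(A)$. Inequalities $A\le A'$ are entrywise, and $\preceq$ is the positive semidefinite order. A fixed integer $d$ bounds $d_1$ and $d_2$. The positive constants $K,c$ may change from line to line. They depend only on $d$, the constants in the assumptions and theorems, and the law of the scale $\xi$ below. A subscript $m$ indicates further dependence on $m$.

## 2. Methodology

### 2.1. Preliminaries

Let $L=(\xi,\Sigma,\Omega,Q)$ be unobserved, where $\xi>0$, the matrices $\Sigma$ and $\Omega$ are positive definite, and $Q$ is a Markov kernel from $\mathbb R^{d_1\times d_2}$ to $\mathbb R$. The components of $L$ may be dependent. We consider

$$X=\xi\,\Sigma^{1/2}G\,\Omega^{1/2},\qquad Y\mid (X,L)\sim Q(\,\cdot\mid T), \tag{2}$$

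where $G$ has independent standard normal entries and is independent of $L$. We observe $n$ independent copies of $(X,Y)$, each generated with its own $L$. An unknown location is treated in Corollary 1.

When $\Sigma,\Omega,Q$ are nonrandom, (2) contains the normal, $t$ and Cauchy designs studied by Guo et al. (2026). When $Q$ is nonrandom, $Y\perp\!\!\!\perp X\mid T$ and the target is the usual central tensor subspace. In general the independence holds only given $L$, so the scatter may confound the regression.

A pooled scatter matrix fails even for nonrandom $Q$. Take $p=2$, $\xi=1$, $\Omega=I$ and $Y=\operatorname{sgn}(X_{11})$, and let $\Sigma$ equal

$$\begin{pmatrix}3&1\\1&2\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}2&-1\\-1&3\end{pmatrix}$$

with equal probability. The law of $X$ is invariant under a quarter turn, so the row covariance and the calibrated Kendall's tau matrix are scalar. But the $(2,1)$ entry of $\mathbb E(X\mid Y=1)$ is proportional to $3^{-1/2}-2^{-1/2}\ne0$. Both forms of inverse regression therefore select a wrong direction.

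### 2.2. Sliced pseudo-inverse regression

Let $C\in\mathbb R^{p\times m}$ and $D\in\mathbb R^{q\times m'}$ be semi-orthogonal, with $m\le m'$. Put $X_0=C^\top XD$ and

$$\Psi=\Psi_{C,D}(X)=m\,C(X_0X_0^\top)^{-1}X_0D^\top, \tag{3}$$

with $\Psi=0$ if the inverse does not exist. Write

$$\Sigma_C=C^\top\Sigma C,\quad \Omega_D=D^\top\Omega D,\quad \Pi_C=C\Sigma_C^{-1}C^\top\Sigma,\quad \Pi_D=D\Omega_D^{-1}D^\top\Omega .$$

**Proposition 1 (Pseudo-inverse symmetry).** *Let $\operatorname{Span}(A)\supseteq\operatorname{Span}(B_1)$ and $v^\top\Pi_CA=0$. Conditionally on $L$,*

$$(Y,\ A^\top X,\ v^\top\Psi)\overset d=(Y,\ A^\top X,\ -v^\top\Psi).$$

*This remains true for $X=\Sigma^{1/2}Z$ whenever the law of $Z$ given $L$ is invariant under orthogonal transformations from the left.*

If $\operatorname{Span}(A)\subseteq\operatorname{Span}(C)$, the condition on $v$ is $v^\top A=0$, which does not involve $\Sigma$. In particular, for $p\le q$ and whenever the mean exists,

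$$\operatorname{Span}\big[\mathbb E\{(X^+)^\top\mid Y\}\big]\subseteq\operatorname{Span}(B_1). \tag{4}$$

No back-transformation or calibration is needed. For the longer mode there is no analogue of (4).

**Proposition 2.** *Let $p>q$, $\xi=1$ and $\Omega=I$, and let $\Sigma$ range over an open set. Suppose that $\psi(X)\in\mathbb R^p$ is square integrable and that $\mathbb E\{Y\psi(X)\}\in\operatorname{Span}(b_1)$ for all these $\Sigma$ and all models $Y=b_1^\top Xb_2$. Then $\mathbb E\{Y\psi(X)\}=0$ in all these models.*

There is a second obstacle: the inverse of a square normal matrix has no mean. We handle both by compressing $X$ to a random subspace that contains the current estimate. The bias is then proportional to the current error, and a suitable combination of compression sizes makes the proportionality constant small. Random compression before inversion, including compression constrained to retain a given vector, is due to Marzetta, Tucci & Simon (2011). The resulting contraction resembles the sketch-and-project method of Gower & Richtárik (2015).

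**Algorithm 1 (SPIR for the row subspace).** The inputs are slices $I_1,\dots,I_H$, the dimension $d_1$, and weights $c_j$, sizes $m_j$ and column bases $D_j$ for $j=1,\dots,J$.

1. Choose any semi-orthogonal $\hat B\in\mathbb R^{p\times d_1}$. Form disjoint batches of sizes $1,2,4,\dots,2^{\bar t-1}$, where $\bar t=\lfloor\log_2(n+1)\rfloor$.
2. For each observation $i$ of the next batch and each $j$, let $C_{ij}$ be an orthonormal basis of the span of $\hat B$ and $m_j-d_1$ fresh standard normal vectors.
3. Let $\hat N_h$ be the batch average of $1(Y_i\in I_h)\sum_jc_j\Psi_{C_{ij},D_j}(X_i)$.
4. Replace $\hat B$ by the leading $d_1$ left singular vectors of $\hat N=(\hat N_1,\dots,\hat N_H)$. Return to Step 2 until all batches are used.

The column subspace is obtained by transposition. For square matrices it suffices to take $J=1$, $c_1=1$, $D_1=I$, and $m_1/p$ slightly below one.

### 2.3. Exhaustive estimation and structural dimension selection

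Slice means can miss directions, for example when the link is even. To recover every direction, we test the symmetry in Proposition 1 directly. The construction is in the spirit of minimum distance estimation and regression depth (Donoho & Liu, 1988; Rousseeuw & Hubert, 1999).

Fix $m$, put $m'=m+\lceil m^{3/4}\rceil$, and let $\operatorname{sg}(x)=1(x>1)-1(x<-1)$. For a subspace $\mathcal S\subseteq\mathbb R^p$ of dimension at most $d$, define

$$\hat\Delta(\mathcal S)=\sup\Big|\frac1n\sum_{i=1}^n1(Y_i\le y,\ A_1^\top X_iA_2\le t)\operatorname{sg}\{v^\top\Psi_{C,D}(X_i)w\}\Big| . \tag{5}$$

The supremum is over $y$, $t$, $v$, $w$, $C$, $D$, $A_1\in\mathbb R^{p\times d}$ and $A_2\in\mathbb R^{q\times d}$, subject to

$$\mathcal S+\operatorname{Span}(A_1)\subseteq\operatorname{Span}(C)\cap v^\perp .$$

For a threshold $r$, let $\mathcal R=\{\mathcal S:\hat\Delta(\mathcal S)\le r\}$. The estimator $\hat{\mathcal S}_1$ is any member of $\mathcal R$ of smallest dimension, or $\{0\}$ if $\mathcal R$ is empty. We set $\hat d_1=\dim\hat{\mathcal S}_1$.

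*Extension to tensor-valued predictors.* Appendix C applies this construction to the unfoldings of a tensor.

## 3. Theoretical Analysis

The score of $T$ given $L$ is

$$S_0=\xi^{-2}(B_1^\top\Sigma B_1)^{-1}T(B_2^\top\Omega B_2)^{-1}.$$

Let $\mathcal H$ consist of the $C^2$ functions on $\mathbb R^{d_1\times d_2}\cong\mathbb R^{d_1d_2}$ whose gradient and Hessian have norm at most one, and which have the form $\eta(x)=\int1(x\le t)\,\mu(dt)$. Here $\mu$ is a signed measure of total variation at most one on $(-\infty,\infty]^{d_1\times d_2}$. This class contains the constant one and a nonzero multiple of every smooth function of compact support. Define

$$\Gamma(y,\eta)=\mathbb E\big[1(Y\le y)\{\eta(T)S_0-\nabla\eta(T)\}\big],\qquad \Gamma_h=\mathbb E\{1(Y\in I_h)S_0\}.$$

For smooth links, integration by parts shows that $\Gamma(y,\eta)$ is the weighted average derivative $\mathbb E[\eta(T)\nabla_TQ\{(-\infty,y]\mid T\}]$.

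**Assumption 1.** The eigenvalues of $\Sigma$ and $\Omega$ lie in $[1,\kappa]$ almost surely. The law of $\xi$ does not vary with $(n,p,q)$, and $\mathbb E\,\xi^{-2d_1d_2-2}<\infty$.

**Assumption 2.** For some $\lambda>0$ and all unit vectors $a,b$,

$$\sup_{y,\ \eta\in\mathcal H}\|\Gamma(y,\eta)^\top a\|>\lambda,\qquad \sup_{y,\ \eta\in\mathcal H}\|\Gamma(y,\eta)b\|>\lambda .$$

**Assumption 3.** For a fixed number $H$ of slices, $\sum_h\Gamma_h\Gamma_h^\top\succeq\lambda^2I$ and $\sum_h\Gamma_h^\top\Gamma_h\succeq\lambda^2I$.

The eigenvalue bounds in Assumption 1 are those that Guo et al. (2026) impose on their single pair of scatter matrices. The upper tail of $\xi$ is unrestricted, so every $t_\nu$ distribution with $\nu>0$ is allowed. Assumption 3 is the usual coverage condition of sliced inverse regression and is used only for Algorithm 1. Assumption 2 only prevents the links of different observations from cancelling, as the next result shows.

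**Proposition 3.** *Suppose that Assumption 1 holds, that $Q$ is a fixed nonrandom kernel, and that $d_1,d_2$ are minimal. Then Assumption 2 holds with $\lambda$ depending only on $Q$, $\kappa$ and the law of $\xi$.*

We now state the main result. It allows an adversary to replace up to $\varepsilon n$ observations after seeing the sample. With a constant $K_0$ depending only on $m$ and $d$, put

$$r_n=K_0\Big\{\frac{p+q+\log(1/\alpha)}n\Big\}^{1/2}+2\varepsilon .$$

**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $m_0$ with the following property. If $m\ge m_0$, $\min(p,q)\ge m'$ and $r\ge r_n$, then with probability at least $1-\alpha$,*

$$\operatorname{Span}(B_1)\in\mathcal R,\qquad \|P_{\hat{\mathcal S}_1}-P_{B_1}\|\le K_m\,r .$$

*On this event $\hat d_1=d_1$ whenever $K_mr<1$. The same statements hold for the column subspace.*

The error for the central tensor subspace is at most the sum of the two mode-wise errors. Without contamination it is therefore of order $\{(p+q)/n\}^{1/2}$. The threshold $r_n$ does not depend on the distribution, and the inclusion $\operatorname{Span}(B_1)\in\mathcal R$ uses neither assumption. Thus $\mathcal R$ is also a finite-sample confidence region.

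The supremum in (5) is not efficiently computable as written. Some such limitation is expected for arbitrary links, which have statistical–computational gaps even for standard normal predictors (Damian, Pillaud-Vivien, Lee & Bruna, 2024). Under coverage conditions the rate is attained in polynomial time.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, that $\varepsilon=0$, and that $q\le p\le\rho q$ for a constant $\rho$. There are constants $\gamma_0>0$ and $q_0$ such that, for $q\ge q_0$, SPIR uses $O(np^3)$ operations and satisfies*

$$\mathbb E\|P_{\hat B_1}-P_{B_1}\|+\mathbb E\|P_{\hat B_2}-P_{B_2}\|\le K(p/n)^{1/2}$$

*in each of the following cases:*

*(a) $q\ge(1-\gamma_0)p$, and in particular $p=q$;*

*(b) $q<(1-\gamma_0)p$, and the matrix with blocks $q\,\mathbb E\{1(Y\in I_h)X^+\}$, $h=1,\dots,H$, placed side by side, has $d_2$th singular value at least a constant $\lambda'>0$.*

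The tuning is given in Appendix B.5 and uses only the constants in the assumptions. In case (b) the column subspace is read directly from the slice means of $X^+$, and the extra condition is the coverage condition for those means. If $\Sigma$ is nonrandom, it follows for large $q$ from Assumption 3 and Lemma 2 applied to $X^\top$.

The next theorem shows that the rate cannot be improved and that vectors behave differently.

**Theorem 3.** *(a) Let $X=G$ and $Y=b_1^\top Xb_2+e$, with unit vectors $b_1,b_2$ and independent $e\sim N(0,1)$. For $p+q$ above an absolute constant,*

$$\inf_{\hat P}\sup_{b_1,b_2}\mathbb E\|\hat P-P_{b_2\otimes b_1}\|\ge c\min\big[1,\{(p+q)/n\}^{1/2}\big].$$

*(b) Let $q=1$ and $p\ge2$. There are two instances of (2) satisfying Assumptions 1–3 that give the same law of $(X,Y)$ and whose reduction subspaces are orthogonal lines.*

Finally, an unknown location does not affect the rates.

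**Corollary 1.** *Suppose that $X_i+M$ is observed, with $M$ unknown, and that $\varepsilon=0$ and $p+q=o(n)$. Centre the data as in Appendix B.7. Then the rate in Theorem 2 holds in probability. For large $n$, the conclusions of Theorem 1 hold with probability at least $1-2\alpha$ if $r=K_1r_n$ and the constant $K_1$ is large enough.*

## 4. Conclusion and Future Work

For matrix predictors, the optimal rate of sufficient dimension reduction does not require a common scatter, or the estimation of any scatter. Heterogeneity that destroys identification for vectors affects only the constant.

Several questions remain. Our constants are not optimized, and we have not studied finite-sample performance. The rates are proved for normal scale mixtures, although Proposition 1 holds more widely. We have no polynomial-time counterpart of Theorem 1 for unbounded aspect ratios or for tensors, and we do not know whether the extra condition in Theorem 2(b) is necessary.

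---

Appendix A contains three lemmas, Appendix B proves the results above, and Appendix C treats tensors.

## Appendix A. Technical Lemmas

Assumption 1 is in force. Write $\mathbb E_L$ for expectation given $L$, and $\|f\|_L=(\mathbb E_Lf^2)^{1/2}$. Suppose that $m'-m\ge4$, and put

$$\gamma=1-m/m',\qquad F=\xi^{-1}\Sigma_C^{-1/2}X_0,\qquad W=m(FF^\top)^{-1}F .$$

Given $L$, we have $F=G_0\Omega_D^{1/2}$ with $G_0$ a standard normal $m\times m'$ matrix. We compare $\Psi$ with the score $S$ of the compressed predictor:

$$\Psi=\xi^{-1}C\Sigma_C^{-1/2}WD^\top,\qquad S=\xi^{-1}C\Sigma_C^{-1/2}F\Omega_D^{-1}D^\top. \tag{A1}$$

Replacing $F$ by $OF$, with $O$ orthogonal, preserves its law and replaces $W$ by $OW$.

**Lemma 1.** *(a) We have $\mathbb E_L\|W\|^2\le16m/\gamma^2$, $\ \mathbb E\|X_0^+\|^4\le K/(\gamma^4m^2)$, and*

$$\|v^\top\Psi w\|_L\le4\|v\|\|w\|/(\gamma\xi).$$

*(b) Let $\Psi_i=\Psi_{C_i,D}(X_i)$, where the $C_i$ are independent, identically distributed and independent of the data. For $0\le f\le1$,*

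$$\mathbb E\Big\|\frac1n\sum_if(Y_i)\Psi_i-\mathbb E\{f(Y_1)\Psi_1\}\Big\|\le\frac K\gamma\Big(\frac{p+q}n\Big)^{1/2}.$$

*Proof.* Proposition 10.4 of Halko, Martinsson & Tropp (2011) states that, for $m'-m\ge4$ and $t\ge1$,

$$\Pr\Big\{\|G_0^+\|\ge \frac{e\sqrt{m'}}{m'-m+1}\,t\Big\}\le t^{-(m'-m+1)}.$$

Since $\|W\|\le m\|G_0^+\|$ and $\|X_0^+\|\le\xi^{-1}\|G_0^+\|$, integration gives the first two bounds. The third follows from (A1), because invariance gives $\mathbb E_L(z^\top Wx)^2=\|z\|^2\,\mathbb E_L\|Wx\|^2/m$.

For (b), symmetrize and remove the factors $f(Y_i)$ by the contraction principle. The randomly signed $W_i$ may then be replaced by $O_iW_i$, with independent Haar matrices $O_i$. Condition on everything except the $O_i$. For unit $v,w$, the sum $\sum_iv^\top\Psi_iw$ is sub-Gaussian with variance proxy $\sum_i\xi_i^{-2}\|W_i\|^2/m$, whose mean is at most $Kn/\gamma^2$. Taking the maximum over $1/4$-nets, which contain at most $9^{p+q}$ pairs, proves the claim. ∎

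The next lemma says that $\Psi$ acts like the unobservable score on functions of a few rows. Its proof uses averaging over directions, as in Hall & Li (1993).

**Lemma 2.** *The matrix $\bar P=\mathbb E_LP_{F^\top}$ satisfies $\|I-\bar P\|\le\kappa\gamma$ and $\bar P\succeq(1-\gamma)I/\kappa$. Let $A$ have $k\le m$ columns, with $\operatorname{Span}(A)\supseteq\operatorname{Span}(B_1)$, and let $f$ be a function of $(Y,A^\top X)$. Then*

$$\|\mathbb E_L\{f(\Psi-SD\bar PD^\top)\}\|\le\frac{7k^2}{\gamma\sqrt m}\,\frac{\|f\|_L}\xi .$$

*Consequently,*

$$\|\mathbb E_L\{f(\Psi-S)\}\|\le\theta\,\frac{\|f\|_L}\xi,\qquad\theta=\kappa\gamma+\frac{7k^2}{\gamma\sqrt m}. \tag{A2}$$

*If $f$ is a bounded function of $(Y,T)$, then*

$$\mathbb E_L(fS)=\Pi_CB_1\,\mathbb E_L(fS_0)\,B_2^\top\Pi_D^\top. \tag{A3}$$

*Proof.* Let $V$ be an orthonormal basis of $\ker G_0$, so that $\mathbb E_L VV^\top=\gamma I$. Since $\ker F=\Omega_D^{-1/2}\ker G_0$,

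$$I-P_{F^\top}=\Omega_D^{-1/2}V(V^\top\Omega_D^{-1}V)^{-1}V^\top\Omega_D^{-1/2}\preceq\kappa\,\Omega_D^{-1/2}VV^\top\Omega_D^{-1/2}.$$

Similarly $P_{F^\top}\succeq\kappa^{-1}\Omega_D^{1/2}(I-VV^\top)\Omega_D^{1/2}$. Taking expectations gives the bounds on $\bar P$.

By invariance and $W^\top F=mP_{F^\top}$, we have $\mathbb E_L(W_{aj}F_{bl})=1(a=b)\bar P_{jl}$. Hence $F\Omega_D^{-1}\bar P$ is the $L^2$ projection of $W$ onto linear functions of $F$. Fix a unit vector $x$ and put $z=(W-F\Omega_D^{-1}\bar P)x$. This vector is odd in $F$, is uncorrelated with $F$, and satisfies $\mathbb E_L\|z\|^2\le16m/\gamma^2$. By (A1) it suffices to bound $\|\mathbb E_L(fz)\|$.

Replace $f$ by its conditional mean given $(L,F)$. By joint normality this depends on $F$ only through $\mathbb E_L(A^\top X\mid F)$. It therefore has the form $f_0(U^\top F)$, with $U\in\mathbb R^{m\times k}$ semi-orthogonal. The Hermite components of $f_0$ of degree at most two are orthogonal to $z$, so we delete them. Neither step increases the norm.

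By invariance there is a vector $\beta$ such that $\mathbb E_L\{f_0(U^\top F)z\}=U\beta$ for every semi-orthogonal $U$. Now let $U,U'$ be independent and uniformly distributed, and set $\bar z=\mathbb E_U\{f_0(U^\top F)U\beta\}$. Then $\mathbb E_L(\bar z^\top z)=\|\beta\|^2$.

Conditional expectation acts on the Hermite component of degree $j$ as the $j$th tensor power of the cross-correlation (Janson, 1997, Chapter 4). Therefore

$$|\mathbb E_L\{f_0(U^\top F)f_0(U'^\top F)\mid U,U'\}|\le\|U^\top U'\|^3\|f\|_L^2 .$$

Each entry of $U^\top U'$ has fourth moment at most $3/m^2$, so

$$\mathbb E_L\|\bar z\|^2\le\|\beta\|^2\|f\|_L^2\,\mathbb E\|U^\top U'\|^4\le3k^4m^{-2}\|\beta\|^2\|f\|_L^2 .$$

The Cauchy–Schwarz inequality gives $\|\beta\|\le4\sqrt3\,k^2\|f\|_L/(\gamma\sqrt m)$, as required.

Inequality (A2) follows because $\|\mathbb E_L(fS)\|\le\|f\|_L/\xi$. Identity (A3) follows from $\mathbb E_L(X\mid Y,T)=\xi^2\Sigma B_1S_0B_2^\top\Omega$. ∎

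For fixed $\Sigma$ and $\hat B$, let $\mathcal E_m$ be the mean of $I-\Pi_C$ over the random $C$ of size $m$ in Algorithm 1. The last lemma extrapolates from small compressions to the full space, where $\mathcal E_p=0$. The approximation (A4) in its proof is of the type obtained by Dereziński, Liang, Liao & Mahoney (2020). We derive the uniform version that we need.

**Lemma 3.** *Put $p_0=p-d_1$.*

*(a) We have $\|\mathcal E_m\|\le\kappa^{3/2}(p-m)/p_0$.*

*(b) For $\epsilon>0$ and $x_0\in(0,1)$, there are real $c_1,\dots,c_J$ and $x_1,\dots,x_J\in(0,x_0)$, depending only on $(\epsilon,x_0,\kappa)$, with the following property. For $m_j=d_1+\lfloor x_jp_0\rfloor$ and all large $p$, uniformly in $\Sigma$ and $\hat B$,*

$$\Big|\sum_jc_j-1\Big|\le\epsilon,\qquad\Big\|\sum_jc_j\mathcal E_{m_j}\Big\|\le\epsilon .$$

*Proof.* We have $I-\Pi_C=\Sigma^{-1/2}(I-P_{\Sigma^{1/2}C})\Sigma^{1/2}$. The middle factor vanishes on $\operatorname{Span}(\Sigma^{1/2}\hat B)$. On the orthogonal complement it equals $I-P$, where $P$ projects onto the span of $k=m-d_1$ independent $N(0,\Lambda)$ vectors. Here $\Lambda$ is the compression of $\Sigma$, and its eigenvalues $\omega_1,\dots,\omega_{p_0}$ lie in $[1,\kappa]$. The first calculation in the proof of Lemma 2 now gives (a).

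For (b), work in the eigenbasis of $\Lambda$, where $\mathbb EP$ is diagonal by sign symmetry. Put

$$\ell_i(u)=\frac{\omega_iu}{1-u+\omega_iu},\qquad\bar\ell=\frac1{p_0}\sum_i\ell_i .$$

These functions map $[0,1]$ onto itself, with derivatives in $[1/\kappa,\kappa]$. We claim that if $k/p_0\to x\in(0,1)$, then uniformly in $\Lambda$,

$$\max_i|\mathbb EP_{ii}-\ell_i\{\bar\ell^{-1}(x)\}|\to0. \tag{A4}$$

Let $g_i$ be independent standard normal vectors in $\mathbb R^k$, and put $V=\sum_i\omega_ig_ig_i^\top$ and $V_i=V-\omega_ig_ig_i^\top$. The Sherman–Morrison formula gives $P_{ii}=\omega_i\tau_i/(1+\omega_i\tau_i)$, where $\tau_i=g_i^\top V_i^{-1}g_i$. With probability tending to one, $\|V_i^{-1}\|=O(1/p_0)$, by the tail bound in Lemma 1. On this event $\tau_i$ has conditional mean $\operatorname{tr}V_i^{-1}$ and conditional variance $O(1/p_0)$. Also $0\le\operatorname{tr}V_i^{-1}-\operatorname{tr}V^{-1}\le\|V_i^{-1}\|$.

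With $u=\operatorname{tr}V^{-1}/(1+\operatorname{tr}V^{-1})$, it follows that $\max_i\mathbb E|P_{ii}-\ell_i(u)|\to0$. Since $\operatorname{tr}P=k$, averaging over $i$ gives $\mathbb E|x-\bar\ell(u)|\to0$. This proves (A4).

Choose $s=s(\kappa)>0$ so that every $\ell_i$ is holomorphic on the complex $s$-neighbourhood of $[0,1]$, with $|\ell_i|\le2$ and $\operatorname{Re}\ell_i'\ge1/(2\kappa)$. On this convex set, $|\bar\ell(u)-\bar\ell(u')|\ge|u-u'|/(2\kappa)$. So $\bar\ell$ is injective, and by Rouché's theorem its image contains the $s/(2\kappa)$-neighbourhood $\mathcal V$ of $[0,1]$. The functions $\phi_i=1-\ell_i\circ\bar\ell^{-1}$ are holomorphic on $\mathcal V$, are bounded by three, and vanish at one. The domain $\mathcal V$ does not depend on $\Lambda$.

Take a simple contour in $\mathcal V$ around $[0,1]$. By Runge's theorem, $1/(z-1)$ is a uniform limit on this contour of rational functions with poles only at $x_0/2$ and infinity. Cauchy's formula then approximates $\phi(1)$ by a finite combination of derivatives of $\phi$ at $x_0/2$, uniformly over holomorphic $\phi$ bounded by three on $\mathcal V$. Cauchy's estimates allow us to replace the derivatives by difference quotients, again uniformly. We obtain nodes $x_j\in(0,x_0)$ and weights $c_j$ such that, for all these $\phi$,

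$$\Big|\phi(1)-\sum_jc_j\phi(x_j)\Big|\le\frac\epsilon{2\sqrt\kappa}.$$

For functions that are real on $[0,1]$, we may replace the $c_j$ by their real parts. Apply the inequality to $\phi\equiv1$ and to each $\phi_i$, and use (A4). ∎

## Appendix B. Proofs of SPIR Results

### B.1. Proof of Proposition 1

Condition on $L$. Put $U=\Sigma^{1/2}C\Sigma_C^{-1/2}$, $Z_0=U^\top ZD$ and $z=\Sigma_C^{-1/2}C^\top v$. Then $U^\top U=I$ and

$$v^\top\Psi=m\,z^\top(Z_0Z_0^\top)^{-1}Z_0D^\top .$$

We may assume that $z\ne0$. Apply to $Z$ the reflection that reverses $Uz$. This preserves the law of $Z$. It leaves $A^\top X$ unchanged, because $(Uz)^\top\Sigma^{1/2}A=v^\top\Pi_CA=0$. It therefore also leaves the conditional law of $Y$ unchanged. It replaces $Z_0$ by $(I-2zz^\top/\|z\|^2)Z_0$, and so changes the sign of $v^\top\Psi$. ∎

### B.2. Proof of Proposition 2

Fix $b_2$. Every vector is an eigenvector of $\mathbb E\{\psi(X)(Xb_2)^\top\}$, so this matrix is scalar for each $\Sigma$. The statistic $XX^\top$ is complete and sufficient, since the natural parameter ranges over an open set. Hence $\mathbb E\{\psi(X)(Xb_2)^\top\mid XX^\top\}$ has zero traceless part almost surely. It also annihilates $\ker(XX^\top)$, which is nonzero because $p>q$. Thus it vanishes. ∎

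### B.3. Proof of Proposition 3

Let $g_y(t)=Q\{(-\infty,y]\mid t\}$, and let $\phi$ be the marginal density of $T$. By Assumption 1, $\phi$ has bounded continuous derivatives up to order $d_1d_2+2$ and is bounded below on each compact set. These bounds depend only on $\kappa$, $d$, the compact set and the law of $\xi$. Since $S_0$ is the conditional score,

$$\Gamma(y,\eta)=-\int g_y\nabla(\eta\phi).$$

Fix a unit vector $a$. Suppose that $a^\top\int g_y\nabla\eta_0=0$ for all $y$ and all $\eta_0\in C_c^\infty$. Then every $g_y$ has zero distributional derivative in all directions $ax^\top$. Hence $Q(\cdot\mid t)$ is almost everywhere a function of $(I-aa^\top)t$, contrary to minimality.

By compactness of the unit sphere, there are finitely many pairs $(y,\eta_0)$, depending only on $Q$, over which the maximum of $\|a^\top\int g_y\nabla\eta_0\|$ is bounded below uniformly in $a$. For a small constant $c$, each $\eta=c\eta_0/\phi$ belongs to $\mathcal H$: its measure $\mu$ has as density, up to sign, the mixed derivative of $\eta$ in all coordinates. For these functions $\Gamma(y,\eta)=-c\int g_y\nabla\eta_0$. The columns are treated in the same way. ∎

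### B.4. Proof of Theorem 1

Let $\Delta(\mathcal S)$ be (5) with the sample average replaced by an expectation. Proposition 1, with $A=(B_1,A_1)$, gives $\Delta\{\operatorname{Span}(B_1)\}=0$.

**Part I: sampling error.** The event $v^\top\Psi w>1$ is the polynomial inequality

$$m\,v^\top C\operatorname{adj}(X_0X_0^\top)X_0D^\top w>\det(X_0X_0^\top), \tag{B1}$$

whose two sides vanish when $X_0$ is rank deficient. Each summand of (5) is thus a difference of two indicators. Each indicator is defined by $d^2+2$ polynomial inequalities of degree $O(m)$ in $O_{m,d}(p+q)$ parameters.

A class defined by $s$ polynomial inequalities of degree $l$ in $k$ parameters has Vapnik–Chervonenkis dimension at most $2k\log_2(8els)$ (Goldberg & Jerrum, 1995). A class of dimension $V$ has expected uniform deviation $O\{(V/n)^{1/2}\}$ (Vershynin, 2018, Theorem 8.3.23). Contamination changes each average by at most $2\varepsilon$. By the bounded differences inequality we can therefore choose $K_0$ so that, with probability at least $1-\alpha$,

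$$\sup_{\mathcal S}|\hat\Delta(\mathcal S)-\Delta(\mathcal S)|\le r_n. \tag{B2}$$

**Part II: separation.** We show that, for $\dim\mathcal S\le d$,

$$\Delta(\mathcal S)\ge c_m\delta,\qquad\delta=\|(I-P_{\mathcal S})B_1\|. \tag{B3}$$

*(i) Choice of the test.* Assume that $\delta>0$ and $m\ge2d+1$. Let $e$ be a leading left singular vector of $(I-P_{\mathcal S})B_1$, and let $v_0$ be a unit vector orthogonal to $\mathcal S+\operatorname{Span}(B_1)$. For a constant $s\in(0,1)$ to be chosen, put

$$v=(1-s^2)^{1/2}v_0+se,\qquad a=B_1^\top v,\qquad A_1=B_1-va^\top,\qquad A_2=B_2 .$$

We pad $A_1$ and $A_2$ with zero columns if necessary. Then $\|v\|=1$ and $\|a\|=s\delta$. Take $C$ whose span contains $\mathcal S$, $B_1$ and $v_0$, and $D$ whose span contains $B_2$. These choices are admissible in (5), and

$$A_1^\top XA_2=T-au^\top,\qquad u=B_2^\top X^\top v .$$

By Assumption 2, choose $y$, $\eta\in\mathcal H$ and a unit vector $b$ with $a^\top\Gamma(y,\eta)b\ge\lambda\|a\|$. Set $w=B_2b$ and

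$$\iota=1(Y\le y),\quad\psi=v^\top\Psi w,\quad\sigma=v^\top Sw,\quad\zeta=\eta(T)-\eta(T-au^\top).$$

The decomposition $v=B_1a+(v-B_1a)$ induces $\psi=\psi_\parallel+\psi_\perp$ and $\sigma=\sigma_\parallel+\sigma_\perp$. Given $L$, the variables $u/\xi$, $\xi\sigma$ and $\xi\sigma_\parallel/\|a\|$ are centred normal with bounded covariance. Also $|\zeta|\le\|a\|\|u\|$.

*(ii) The mean before truncation.* Apply Lemma 2 with $k=d_1+1$. Our choice of $m'$ gives $\theta\le Km^{-1/4}$. By Proposition 1, $\psi_\perp$ is symmetric given $(Y,T,L)$. Hence (A2) and (A3) give

$$\mathbb E\{\iota\eta(T)\psi\}=\mathbb E\{\iota\eta(T)\psi_\parallel\}=a^\top\mathbb E\{\iota\eta(T)S_0\}b+O(\theta\|a\|).$$

The variable $\iota\zeta$ is a function of $Y$ and $(B_1,v)^\top X$, and $\|\iota\zeta\|_L\le K\xi\|a\|$. So (A2) also gives

$$\mathbb E(\iota\zeta\psi)=\mathbb E(\iota\zeta\sigma)+O(\theta\|a\|).$$

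Write $\zeta=a^\top\nabla\eta(T)u+R$. Taylor's theorem gives $|R|\le2\|a\|\|u\|\min(1,s\|u\|)$, and thus

$$\mathbb E|R\sigma|\le K\|a\|\,\mathbb E\min(1,s\xi).$$

The contribution of $\sigma_\parallel$ to the linear term is at most $\|a\|\,\mathbb E(\|u\||\sigma_\parallel|)\le K\|a\|^2$.

For $x\in\operatorname{Span}(C)$, $x'\in\operatorname{Span}(D)$ and any $z$, a direct calculation gives

$$\mathbb E_L\{(x^\top Xx')(z^\top Sw)\}=(x^\top z)(x'^\top w).$$

Hence $\sigma_\perp$ is independent of $T$ given $L$, and $\mathbb E_L(u\sigma_\perp\mid Y,T)=(1-\|a\|^2)b$. Combining these estimates,

$$\big|\mathbb E\{\iota\,\eta(T-au^\top)\psi\}-a^\top\Gamma(y,\eta)b\big|\le K\|a\|\{m^{-1/4}+s+\mathbb E\min(1,s\xi)\}. \tag{B4}$$

By dominated convergence we can fix $s$ and $m_0$ so that the right-hand side is at most $\lambda\|a\|/4$ for all $m\ge m_0$.

*(iii) Truncation.* Let $\varphi(x)=\max\{-\tau,\min(x,\tau)\}$ and $\chi(x)=x-\varphi(x)$. Since $\chi$ is odd, Proposition 1 gives $\mathbb E\{\iota\eta(T)\chi(\psi_\perp)\}=0$. Since $\chi$ is 1-Lipschitz and vanishes on $[-\tau,\tau]$,

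$$|\chi(\psi)-\chi(\psi_\perp)|\le|\psi_\parallel|(|\psi_\parallel|+|\psi_\perp|)/\tau .$$

Lemma 1(a) therefore gives $|\mathbb E\{\iota\eta(T)\chi(\psi)\}|\le K_m\|a\|/\tau$. By the Hölder and Chebyshev inequalities,

$$\mathbb E_L|\zeta\chi(\psi)|\le\|a\|(\mathbb E_L\|u\|^4)^{1/4}\|\psi\|_L\Pr(|\psi|>\tau\mid L)^{1/4}\le K_m\|a\|(\xi\tau)^{-1/2}.$$

For a sufficiently large constant $\tau$, these bounds and (B4) yield

$$\mathbb E\{\iota\,\eta(T-au^\top)\varphi(\psi)\}\ge\lambda s\delta/2 .$$

Now $\varphi(x)=\int_0^\tau\operatorname{sg}(x/z)\,dz$, and $\eta$ is a mixture of indicators of total mass at most one. The factor $1/z$ is absorbed in $w$, and infinite thresholds are limits of finite ones. The left-hand side is therefore at most $\tau\Delta(\mathcal S)$. This proves (B3).

**Part III: conclusion.** On the event (B2), $\operatorname{Span}(B_1)\in\mathcal R$, so $\hat d_1\le d_1$. Moreover $\Delta(\hat{\mathcal S}_1)\le2r$, so (B3) gives $\|(I-P_{\hat{\mathcal S}_1})B_1\|\le2r/c_m$. If $2r/c_m<1$, this forces $\hat d_1=d_1$, and the norm on the left then equals $\|P_{\hat{\mathcal S}_1}-P_{B_1}\|$. Otherwise the asserted bound is trivial. ∎

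### B.5. Proof of Theorem 2

Let $\bar c=\sum_j|c_j|$, and let $\theta_j$ be the constant in (A2) for the $j$th compression, with $k=d_1$. Suppose for the moment that, for all $\Sigma$ and $\hat B$,

$$\Big|\sum_jc_j-1\Big|\le\epsilon,\qquad\Big\|\sum_jc_j\mathcal E_{m_j}\Big\|\le\epsilon,\qquad\bar c\max_j\{\theta_j+\|(I-P_{D_j})B_2\|\}\le\epsilon. \tag{B5}$$

**Part I: one update.** Condition on the current $\hat B$ and put $\delta=\|P_{\hat B}-P_{B_1}\|$. The oblique projections and their complements have norm at most $\sqrt\kappa$. Since $\Pi_C\hat B=\hat B$,

$$(I-\Pi_C)B_1=(I-\Pi_C)(I-P_{\hat B})B_1,\qquad\|(I-\Pi_C)B_1\|\le\sqrt\kappa\,\delta. \tag{B6}$$

Let $\Gamma_{h,L}=\mathbb E_L\{1(Y\in I_h)S_0\}$, whose norm is at most $1/\xi$. For fixed $C$ of size $m_j$, (A2) and (A3) give

$$\mathbb E_L\{1(Y\in I_h)\Psi_{C,D_j}\}=\Pi_CB_1\Gamma_{h,L}B_2^\top+R_j,\qquad\|R_j\|\le\frac{\kappa\epsilon}{\bar c\,\xi}.$$

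By Proposition 1, the columns of $R_j$ lie in $\operatorname{Span}(\Pi_CB_1)$. This implies

$$\|(I-P_{B_1})R_j\|\le2\sqrt\kappa\,\delta\|R_j\|.$$

Indeed, the inequality is trivial if $\sqrt\kappa\,\delta\ge1/2$. Otherwise, (B6) shows that $x=\Pi_CB_1a$ satisfies $\|x\|\ge\|a\|/2$ and $\|(I-P_{B_1})x\|\le\sqrt\kappa\,\delta\|a\|$.

The conditional mean of $\hat N_h$ is

$$N_h=\Big(\sum_jc_j\Big)B_1\Gamma_hB_2^\top-\mathbb E\Big\{\Big(\sum_jc_j\mathcal E_{m_j}\Big)(I-P_{\hat B})B_1\Gamma_{h,L}\Big\}B_2^\top+\sum_jc_j\mathbb ER_j .$$

Thus $N=(N_1,\dots,N_H)$ satisfies $\|(I-P_{B_1})N\|\le K\epsilon\delta$ and $\sigma_{d_1}(N)\ge\lambda-K\epsilon$. Here $K$ depends only on $\kappa$, $H$ and $\mathbb E\xi^{-1}$. Fix $\epsilon$ so that $K\epsilon\le\lambda/8$.

The new error $\delta'$ is at most $\|(I-P_{B_1})\hat N\|/\sigma_{d_1}(\hat N)$. If $\|\hat N-N\|\le\lambda/4$, Weyl's inequality gives

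$$\delta'\le\delta/2+4\|\hat N-N\|/\lambda. \tag{B7}$$

Otherwise (B7) holds because its right-hand side exceeds one.

**Part II: iteration.** In the tuning below, $J$ and $\bar c$ are constants and each $\gamma$ is bounded away from zero. Lemma 1(b) and (B7) bound the expected final error by

$$2^{-\bar t}+K\sum_{t=1}^{\bar t}2^{t-\bar t}(p/2^{t-1})^{1/2}\le K(p/n)^{1/2}.$$

Each observation and each batch requires a bounded number of matrix operations of cost $O(p^3)$.

**Part III: tuning.** In case (a), use $J=1$, $c_1=1$, $D_1=I$ and $m_1=\lfloor(1-\gamma_0)q\rfloor$ in both modes. For large $q$ we have $\gamma_0\le\gamma\le3\gamma_0$, and Lemma 3(a) gives $\|\mathcal E_{m_1}\|\le3\kappa^{3/2}\gamma_0$. So (B5) holds if $\gamma_0$ is small and $q_0$ is large.

In case (b), use half of the sample to form the slice averages of $qX_i^+=\Psi_{I,I}(X_i^\top)$. Let $\hat B_2$ contain their leading $d_2$ left singular vectors. By Proposition 1, their means have columns in $\operatorname{Span}(B_2)$. Since $\gamma\ge\gamma_0$, Lemma 1(b) and the argument for (B7) give $\mathbb E\|P_{\hat B_2}-P_{B_2}\|\le K(p/n)^{1/2}$.

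Run Algorithm 1 on the other half, with $c_j$ and $m_j$ from Lemma 3(b) for $x_0=1/(3\rho)$. Put $\gamma_1=\min\{1,\epsilon/(4\kappa\bar c)\}$. Let $D_j$ have $\lceil(1+\gamma_1)m_j\rceil$ columns and a span containing $\hat B_2$. For large $q$ this is possible, and $\bar c\,\theta_j\le\epsilon/2$. Hence (B5) holds unless $\bar c\,\|P_{\hat B_2}-P_{B_2}\|>\epsilon/2$. By Markov's inequality, this exceptional event has probability at most $K(p/n)^{1/2}$. ∎

### B.6. Proof of Theorem 3

(a) Assume that $p\ge q$ and fix $b_2$. For small $\delta$, a packing of a spherical cap gives $e^{cp}$ choices of $b_1$ whose pairwise distances, both as vectors and as projections, lie in $[\delta,K\delta]$. The Kullback–Leibler divergence between two of the corresponding samples is $n\|b_1-b_1'\|^2/2$. Apply Fano's inequality with $\delta^2$ a small multiple of $\min(1,p/n)$.

(b) It suffices to take $p=2$, since independent standard normal coordinates can be appended. Let $\xi=\Omega=1$, and let $\Theta=\Sigma^{-1}$ be uniform on $\{I/2\preceq\Theta\preceq I\}$. Choose a smooth nonzero function $\beta\ge0$ on symmetric matrices that is supported in $\|\Theta-3I/4\|\le1/10$ and is even in $\Theta_{12}$. Put

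$$f(x)=\int\beta(\Theta)e^{-x^\top\Theta x/2}\,d\Theta .$$

Define symmetric matrices $E_1,E_2$ by $x^\top E_1x/2=x_2(x_1+x_2)$ and $x^\top E_2x/2=x_1(x_1+x_2)$. In model $j\in\{1,2\}$, let $Y$ be binary with

$$\Pr(Y=1\mid X=x,L)=\frac12+c\,\frac{(\partial_{E_j}\beta)(\Theta+e_je_j^\top/10)}{(\det\Theta)^{1/2}}\,x_je^{-x_j^2/20},$$

where $e_j$ is the $j$th coordinate vector. For small $c$ this is a probability, and $B_1=e_j$.

Integrate over $\Theta$, shifting it by $e_je_j^\top/10$ and integrating by parts. In both models, the joint density at $(x,Y=1)$ is half the marginal density of $X$ plus

$$c'x_j(x^\top E_jx/2)f(x)=c'x_1x_2(x_1+x_2)f(x),$$

with the same $c'>0$. The two observed laws therefore coincide.

The function $f$ is even in each coordinate. Hence the average derivative in model 1 is

$$c'\int(1-x_1^2/10)\,x_2^2f(x)\,dx .$$

This is positive, because $f$ is a positive mixture of normal densities with covariance at most $2I$, under each of which $\mathbb E(x_1^2x_2^2)\le6\,\mathbb Ex_2^2$. The same calculation applies to model 2. Assumptions 2 and 3 follow, with $\eta=1$ and the two natural slices. ∎

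### B.7. Proof of Corollary 1

Reserve two thirds of the sample for centring. Let $M_0$ be the entrywise median of the first third. Each entry of $X$ is symmetric, with density bounded below on $[-1,1]$. Hoeffding's inequality gives $\Pr\{|(M_0-M)_{ab}|>x\}\le2e^{-cnx^2}$ for $x\le1$. Since $pq\,e^{-cn}\to0$, we obtain $\|M_0-M\|_F=O_p\{(pq/n)^{1/2}\}$.

Let $\hat M$ be the weighted mean of the second third, with weights

$$w_i=\{1+(pq)^{-1/2}\|X_i+M-M_0\|_F\}^{-1}.$$

Let $w_i^0$ denote these weights with $M_0=M$. Then $\max_i|w_i/w_i^0-1|=O_p(n^{-1/2})$, and $\sum_iw_i^0\ge cn$ with probability tending to one.

The matrix $w_i^0X_i$ equals $(pq)^{1/2}\Sigma_i^{1/2}G_i\Omega_i^{1/2}/\|G_i\|_F$ times a factor in $[0,1]$ that is even in $G_i$. Contraction and nets, as in Lemma 1, give

$$\mathbb E\Big\|\sum_iw_i^0X_i\Big\|\le K\{n(p+q)\}^{1/2},\qquad\mathbb E\|w_i^0X_i\|\le K(p+q)^{1/2}.$$

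Hence $e_n=\|\hat M-M\|=O_p[\{(p+q)/n\}^{1/2}]$. Subtract $\hat M$ from the last third, and condition on $\hat M$.

For Theorem 2, Lemma 1(a) shows that all the unshifted compressed matrices satisfy $\sigma_m(X_0)\ge2e_n$, except with probability $Kne_n^4/p^2=O_p(1/n)$. Matrices of equal rank satisfy $\|A^+-A'^+\|\le2\|A^+\|\|A'^+\|\|A-A'\|$ (Wedin, 1973). Centring therefore changes each $\Psi$ by at most $4m\|X_0^+\|^2e_n$, whose mean is at most $Ke_n$. Adding these terms to (B7) leaves the rate unchanged.

For Theorem 1, the bound (B2) holds for any distribution. The shift in $A_1^\top XA_2$ is absorbed in $t$. By (B1), the set $\{X_0:v^\top\Psi w>1\}$ has at most $2m$ boundary points within any line. Given $L$, the conditional density of $X_0$ along a line is at most $1/\xi$. So the shift changes $\operatorname{sg}(v^\top\Psi w)$ with probability at most $K_me_n$, and changes $\Delta$ by at most $K_me_n$. Part III of Appendix B.4 now applies. ∎

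## Appendix C. Extension

Let $\mathcal G$ be a standard normal $p_1\times\dots\times p_l$ tensor of fixed order, and let

$$\mathcal X=\xi\,\mathcal G\times_1\Sigma_1^{1/2}\cdots\times_l\Sigma_l^{1/2}.$$

Suppose that, given the latent variables, $Y$ depends on $\mathcal X$ through $\mathcal X\times_1B_1^\top\cdots\times_lB_l^\top$. All the scatter matrices and the link may vary between observations.

The mode-$k$ unfolding follows (2), with column scatter $\bigotimes_{j\ne k}\Sigma_j$ and column basis $\bigotimes_{j\ne k}B_j$. Apply Section 2.3 to this unfolding, restricting the columns of $D$ and $A_2$ to be Kronecker products of vectors.

**Corollary 2.** *Suppose that the mode-$k$ unfolding satisfies Assumption 1 and the row part of Assumption 2. The latter is automatic for a fixed common link with minimal $d_k$. Then Theorem 1 holds for $\operatorname{Span}(B_k)$, with $p+q$ replaced by $p_1+\dots+p_l$ in $r_n$ and with constants that may also depend on $l$.*

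*Proof.* The vector $w$ enters (5) only through $D^\top w$. The restricted class therefore has $O(\sum_jp_j)$ parameters and bounded degree, which gives (B2) with the new $r_n$.

For (B3), complete each $B_j$ to an orthogonal matrix. Let $D$ consist of $m'$ columns of the Kronecker product of these matrices over $j\ne k$, including the columns of $\bigotimes_{j\ne k}B_j$. This choice is admissible, and the rest of Appendix B.4 is unchanged. The statement about common links follows from Appendix B.3, whose row argument uses only minimality of the row subspace. ∎
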